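# Boolean Combinations of Conjunctive Queries over Supported Solutions: A Dichotomy for TGD Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calautti, Greco, Molinaro and Trubitsyna proposed supported solutions as a semantics for queries with negation in data exchange. They showed that query answering is in coNP for weakly-acyclic settings, and undecidable in general for a query with universal quantification. We ask how far beyond weak acyclicity one can go when queries are only Boolean combinations of conjunctive queries.

We give a complete answer for settings whose target dependencies are TGDs, classified by their bodies. If every body is equivalent to one atom together with a Boolean conjunctive query, then query answering has polynomial data complexity, whether or not the chase terminates. For *every* other body, one full TGD with that body, together with suitable linear TGDs, makes a fixed query undecidable, even in a jointly acyclic setting. Inclusion dependencies of arity at most three and the single rule $\mathsf A(x),\mathsf B(x)\to\mathsf C(x)$ also suffice for undecidability. The arity is optimal: over unary and binary relations, inclusion dependencies with any number of such rules remain decidable.

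**Keywords:** Data Exchange, Supported Solutions, Negation, Undecidability

## 1 Introduction

A data exchange setting uses dependencies to describe how a source database populates a target schema. Many target instances, called solutions, may satisfy the dependencies, and the certain answers to a query are those returned in all of them (Fagin et al. 2005). This behaves poorly for queries with negation, since a solution may contain facts that nothing justifies. Calautti et al. (2023) therefore keep only the *supported* solutions. These are obtained by choosing one witness for each existential requirement and deriving nothing else. Different requirements may receive the same witness.

**Example 1.** A source stores shipped orders and received payments, but does not record which order a payment settles. Consider the tuple-generating dependencies (TGDs)
$$\begin{array}{ll}
\mathsf{Ord}(x)\to\mathsf{Shipped}(x), & \mathsf{Payment}(y)\to\exists x\,\mathsf{Settles}(y,x),\\
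\mathsf{Settles}(y,x)\to\mathsf{Paid}(x), & \mathsf{Shipped}(x),\mathsf{Paid}(x)\to\mathsf{Closed}(x),
\end{array}$$
and the source instance $\{\mathsf{Ord}(1),\mathsf{Ord}(2),\mathsf{Payment}(p)\}$. Each order is closed in some supported solution. However, the payment has only one witness, so $\neg(\mathsf{Closed}(1)\wedge\mathsf{Closed}(2))$ holds in all supported solutions.

The query above is a *Boolean combination of conjunctive queries* (BCCQ). This is a very mild form of negation, and it is tractable over incomplete databases (Gheerbrant and Libkin 2015).

Calautti et al. prove that positive queries keep their classical certain answers, and that all first-order queries are in coNP for weakly-acyclic settings. They also exhibit an undecidable case, which they attribute to universal quantification in the query. One might thus hope that BCCQs stay decidable for the other standard classes of TGDs, such as guarded TGDs or the extensions of weak acyclicity that guarantee chase termination.

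We show that this fails, and we identify exactly which rule bodies are responsible. Call a body *quasi-atomic* if it is equivalent to a single atom together with a Boolean conjunctive query. If all target dependencies are TGDs with quasi-atomic bodies, then every fixed BCCQ can be answered in polynomial time (Section 3). This covers all linear TGDs, including cyclic ones.

In contrast, there is a fixed undecidable BCCQ for a setting made of inclusion dependencies and one rule shaped like the last rule of Example 1 (Section 4). The same happens for every body that is not quasi-atomic, using one TGD with that body and otherwise only linear TGDs. That setting can moreover be made jointly acyclic (Section 5). The main difficulty is that a BCCQ cannot directly require two witnesses to be equal throughout a solution. We force equalities by elimination: only finitely many values are available at each step, and the facts derived so far expose every wrong one.

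Finally, we show that the one family of ternary relations used in Section 4 cannot be avoided, as the corresponding problem over unary and binary relations is decidable (Section 6).

## 2 Preliminaries

**Basics.** An *instance* is a finite set of facts over constants. Supported solutions contain no nulls, so we do not need them. Dependencies and queries may mention constants and have no equality atoms. We write CQ and UCQ for conjunctive queries and their unions. A BCCQ is built from CQs using $\wedge$, $\vee$ and $\neg$, with no further quantification. The output $Q(J)$ consists of the tuples over the constants of $J$ that satisfy $Q$ in $J$.

**Dependencies.** A TGD has the form $\varphi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf y,\mathbf z)$, where the *frontier* $\mathbf y$ lists the variables shared by the two sides. We view its *body* as the CQ $\exists\mathbf x\,\varphi$ with free variables $\mathbf y$. The TGD is *full* if $\mathbf z$ is empty, *linear* if $\varphi$ is one atom, and *multi-linear* if every atom of $\varphi$ contains all variables of $\varphi$.

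An *inclusion dependency* (ID) is a constant-free linear TGD with one head atom, a non-empty frontier, and no variable repeated within an atom. An *intersection* is a TGD of the form $\mathsf A(x),\mathsf B(x)\to\mathsf C(x)$.

**Supported solutions.** A *setting* $\mathcal S=\langle\mathsf S,\mathsf T,\Sigma_{st},\Sigma_t\rangle$ has finite sets of source-to-target TGDs $\Sigma_{st}$ and target TGDs $\Sigma_t$. All settings in this paper are TGD-only. A *solution* of a source instance $I$ is a target instance $J$ such that $I\cup J$ satisfies all the TGDs.

A *trigger* is a pair $(\rho,\mathbf t)$, where $\rho$ is a TGD and $\mathbf t$ is a tuple of constants for its frontier. It is *enabled* by a set of facts if $\mathbf t$ is an answer to the body of $\rho$ there. An *ex-choice* $\gamma$ assigns to every trigger a tuple of constants for $\mathbf z$.

Let $J_\gamma$ be the least set $J$ of target facts that contains $\psi(\mathbf t,\gamma(\rho,\mathbf t))$ whenever $I\cup J$ enables $(\rho,\mathbf t)$. The *supported solutions* of $I$ are the finite sets of the form $J_\gamma$. For TGD-only settings, this is Definition 3 of Calautti et al. (2023).

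**Query answering.** For a fixed setting $\mathcal S$ and query $Q$, we study the following problem.

> PROBLEM: $\mathsf{SCERT}(\mathcal S,Q)$
> INPUT: A source instance $I$ and a tuple $\mathbf t$.
> QUESTION: Is $\mathbf t\in Q(J)$ for every supported solution $J$ of $I$?

If $Q$ is a BCCQ, then $\mathbf t\notin Q(J)$ is a finite disjunction of conditions $q^+\wedge\neg q^-$, where $q^+$ is a Boolean CQ and $q^-$ is a Boolean UCQ. This includes the case where a constant of $\mathbf t$ is missing from $J$. We call a supported solution satisfying such a condition a *counterexample* for $(q^+,q^-)$.

We use the following known result.

**Theorem 1.** *Given a finite set $\Sigma$ of multi-linear TGDs and a Boolean UCQ $q$, one can compute a Boolean UCQ $q^*$ such that, for every instance $D$, we have $D\models q^*$ iff $q$ holds in every finite $M\supseteq D$ satisfying $\Sigma$.*

We call $q^*$ a *rewriting* of $q$ under $\Sigma$. Rewritability over unrestricted models is due to Calì, Gottlob and Lukasiewicz (2012). Finite and unrestricted entailment agree for guarded TGDs, which include the multi-linear ones (Bárány et al. 2014). As usual, constants are eliminated by carrying them as extra arguments of every relation, and heads with several atoms by introducing auxiliary relations.

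**Runs.** A *step* $(\rho,\mathbf t,\mathbf u)$ produces the facts $\psi(\mathbf t,\mathbf u)$. A *run* from $I$ is a finite sequence of steps with pairwise distinct triggers, each enabled by $I$ and the facts produced earlier. Its *result* is the set of produced facts. Every supported solution $J_\gamma$ is the result of a run that follows $\gamma$ and begins with the source-to-target steps.

**Lemma 2.** *Let $D$ be the result of a run from $I$, and let $M\supseteq D$ be a solution of $I$. Then some supported solution $J$ of $I$ satisfies $D\subseteq J\subseteq M$.*

*Proof.* Let $\gamma$ follow the run on its triggers, and choose witnesses in $M$ for all other triggers enabled by $I\cup M$. Then $D\subseteq J_\gamma\subseteq M$. ∎

## 3 Tractability for Quasi-Atomic Bodies

We begin with the tractable side of the dichotomy.

**Definition 1 (Quasi-Atomic Body).** A CQ is *quasi-atomic* if it is equivalent to the conjunction of a single-atom CQ and a possibly empty Boolean CQ.

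**Example 2.** The body of $\mathsf R(x,y),\mathsf E(u,v),\mathsf E(v,u)\to\exists z\,\mathsf R(y,z)$ is quasi-atomic, and so is every body with an empty frontier. The bodies of $\mathsf A(x),\mathsf B(x)\to\mathsf C(x)$ and $\mathsf A(x),\mathsf B(y)\to\mathsf C(x,y)$ are not.

For a TGD $\rho$ with a quasi-atomic body, let $\alpha_\rho$ be the single-atom CQ and $\beta_\rho$ the Boolean CQ.

**Lemma 3.** *If all bodies in $\Sigma$ are quasi-atomic, then every Boolean UCQ $q$ has a rewriting under $\Sigma$.*

*Proof.* For $B\subseteq\Sigma$, let $\Sigma_B$ consist of the linear TGDs obtained from each $\rho\in B$ by replacing its body with $\alpha_\rho$. Let $q_B=q\vee\bigvee_{\rho\notin B}\beta_\rho$.

An instance satisfies $\Sigma$ and $\neg q$ iff it satisfies $\Sigma_B$ and $\neg q_B$ for some $B$. For the forward direction, let $B$ contain the TGDs whose $\beta_\rho$ is true. For the converse, the TGDs outside $B$ hold vacuously. Hence the conjunction, over all $B$, of the rewritings of $q_B$ under $\Sigma_B$ is equivalent to a rewriting of $q$. ∎

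**Theorem 4.** *If all target TGDs of $\mathcal S$ have quasi-atomic bodies, then $\mathsf{SCERT}(\mathcal S,Q)$ is in PTIME for every BCCQ $Q$.*

*Proof.* After renaming the constants of the input, $\mathbf t$ is one of finitely many tuples. It therefore suffices to decide whether a counterexample exists for a fixed pair $(q^+,q^-)$. Let $q^*$ be a rewriting of $q^-$ under $\Sigma_t$. Let $k$ bound the number of atoms in $q^+$ and in each disjunct of $q^*$.

Given a run with result $D$, obtain $D^+$ by applying all the remaining enabled source-to-target triggers with distinct fresh witnesses. Call the run *good* if $D\models q^+$ and $D^+\not\models q^*$. For a good run, $D^+$ extends to a solution falsifying $q^-$, so Lemma 2 gives a counterexample.

We show that every counterexample $J=J_\gamma$ yields a good run whose length is bounded independently of $I$. This proves the theorem: up to renaming fresh constants there are polynomially many such runs, and each can be tested in polynomial time.

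*Bounding the source-to-target steps.* Fix a run for $J$ that follows $\gamma$ and begins with the source-to-target steps. Fix a match of $q^+$ in $J$. For each target TGD $\rho$ used in the run, fix a match of $\beta_\rho$ among the facts produced before its first use. Call the facts in these matches *key facts*. Their number is at most a constant $K$.

Assign to each target step $(\rho,\mathbf t,\mathbf u)$ a *parent*, namely an earlier step producing a fact that witnesses $\alpha_\rho(\mathbf t)$. For each key fact, retain the first step producing it and all the ancestors of that step. The retained steps form a run, since each retained target step is preceded by its parent and by a match of $\beta_\rho$. Its result $D\subseteq J$ satisfies $q^+$. Each chain of ancestors contains exactly one source-to-target step, so at most $K$ such steps remain. Let $E$ be the set of facts they produce.

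*Bounding the target steps.* Let $\mathcal C$ contain the constants of $E$, $\mathcal S$, $q^+$ and $q^*$. The *profile* of an instance is the set of Boolean CQs it satisfies that have at most $k$ atoms and use only constants of $\mathcal C$.

Up to renaming, there are finitely many possibilities for $E$ and finitely many profiles, independently of $I$. Whether a sequence of target steps can follow the retained source-to-target steps depends only on $E$. Thus there is a constant $N$ such that every profile obtainable from $E$ is obtainable with at most $N$ target steps.

Replace the retained target steps by such a short sequence, and rename its constants outside $\mathcal C$ so that they do not occur in $I$. We obtain a run of length at most $K+N$ whose result $D'$ has the profile of $D$. In particular, $D'\models q^+$.

Write $D'^+=D'\cup F$, where $F$ comes from the remaining source-to-target triggers, and suppose that a disjunct of $q^*$ has a match in $D'^+$. By equality of profiles, the part of the match in $D'$ maps into $D\subseteq J$ by a map fixing $\mathcal C$. The part in $F$ maps into $J$ by sending each fresh witness to the value chosen by $\gamma$ and fixing all other constants. Constants common to $D'$ and $F$ belong to $\mathcal C$, so the two maps agree. Hence $J\models q^*$. Since $J$ satisfies $\Sigma_t$, we get $J\models q^-$, a contradiction. The short run is therefore good. ∎

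The bound $N$ comes from a finiteness argument, and we make no claim about combined complexity.

Theorem 4 is consistent with the coNP-hardness result of Calautti et al. (2023, Theorem 8), whose setting has no target dependencies. They describe their query as a Boolean combination of CQs, but it has a negated atom under an existential quantifier. It is not a BCCQ in the sense used here and by Gheerbrant and Libkin (2015).

## 4 Undecidability with One Intersection

We first establish an undecidable problem about words, and then encode it in a data exchange setting.

**Definition 2 (Pointer Word).** A *pointer word* over a finite set of labels is an instance with *positions* $0,\dots,n$. It consists of the facts $\mathsf{Next}(i,i+1)$ for $i<n$, and exactly one fact $\mathsf{Ptr}_a(i,j)$ for each position $i$. We say that $i$ has *label* $a$ and *points to* $j$. We require $j<i$, except that position $0$ points to itself.

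**Lemma 5.** *There are a finite set of labels containing $\mathsf{halt}$ and a constant-free Boolean UCQ $\mathit{Err}$ for which the following problem is undecidable. Given a pointer word, is it a prefix of a pointer word that falsifies $\mathit{Err}$ and has a position labeled $\mathsf{halt}$? Moreover, $\mathit{Err}$ holds in every instance in which an element has two different labels.*

*Proof.* We force the word to enumerate a triangular array containing a computation.

*The computation.* Fix a deterministic Turing machine with a two-way infinite tape and an undecidable halting problem. Write its configurations over an alphabet $\Delta$ with blank $\square$, so that a step is described by a local rule $\delta:\Delta^3\to\Delta$. We may assume that the machine halts iff a symbol $\mathsf{halt}\in\Delta$ appears, and that no initial configuration contains this symbol.

The *tiles* are the elements of $\Delta\cup\Delta^2\cup\{\#\}$. Define a partial function $f$ on pairs of tiles as follows, for $a,b,c\in\Delta$:
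$$\begin{gathered}
f(a,b)=\langle a,b\rangle,\qquad f(\#,b)=\langle\square,b\rangle,\qquad f(a,\#)=\langle a,\square\rangle,\\
f(\langle a,b\rangle,\langle b,c\rangle)=\delta(a,b,c),\qquad f(\#,\langle a,b\rangle)=f(\langle a,b\rangle,\#)=\square.
\end{gathered}$$
In particular, $f(\#,\#)$ is undefined. The *successor* of a row $a_0\cdots a_{j-1}$ is
$$\#\,f(a_0,a_1)\cdots f(a_{j-2},a_{j-1})\,\#.$$
If a configuration $u$ begins and ends with $\square$ and the next configuration is $u'$, then two successor operations turn $\#u\#$ into $\#\square u'\square\#$.

*Triangular words.* The labels are $\mathsf{start}$, $\mathsf{head}$, $\mathsf{row}$ and the tiles. A *triangular word* begins with a position $h_0$ labeled $\mathsf{start}$, followed by rows $1,2,\dots$. Row $j$ consists of a position $h_j$ labeled $\mathsf{head}$, followed by the *cells*
$$(j-1,j),\ (j-2,j),\ \dots,\ (0,j).$$
Cell $(i,j)$ occupies two positions. The first has label $\mathsf{row}$ and points to $h_j$. The second carries a tile and points to $h_i$. The word may end after any cell, and the pointers of the positions $h_j$ are irrelevant. The *content* of a row lists its tiles by increasing $i$.

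Let $u$ be an initial configuration, padded with a blank on each side. Let $U_u$ be the triangular word with $|u|+2$ complete rows whose last row has content $\#u\#$, whose other tiles are all $\#$, and whose positions $h_j$ point to $0$.

*The query.* We use the following abbreviations, where $a$ ranges over tiles:
$$\begin{aligned}
\mathit{Cell}_a(r,t,x,y)&=\mathsf{Next}(r,t)\wedge\mathsf{Ptr}_{\mathsf{row}}(r,y)\wedge\mathsf{Ptr}_a(t,x), & \mathit{Cell}&=\textstyle\bigvee_a\mathit{Cell}_a,\\
T_a(x,y)&=\exists r,t\ \mathit{Cell}_a(r,t,x,y), & x\prec y&=\textstyle\bigvee_aT_a(x,y),\\
\mathit{Succ}(x,y)&=\exists r,t\ (\mathsf{Next}(y,r)\wedge\mathit{Cell}(r,t,x,y)).
\end{aligned}$$
We write $x\preceq y$ for "$x\prec y$ or $x=y$". The query $\mathit{Err}$ is the disjunction of the existential closures of the patterns below. Equalities are eliminated by identifying variables.

1. An element has two different labels. Or the labels of two consecutive elements are not of one of the forms $(\mathsf{start},\mathsf{head})$, $(\mathsf{head},\mathsf{row})$, $(\mathsf{row},\text{tile})$, $(\text{tile},\mathsf{row})$, $(\text{tile},\mathsf{head})$.
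2. An element labeled by $\mathsf{row}$ or a tile points to an element labeled by $\mathsf{row}$ or a tile.
3. $\mathit{Cell}(r,t,x,y)\wedge\mathsf{Next}(t,r')\wedge\mathit{Cell}(r',t',x',y')$ holds together with one of
$$y'\prec y,\qquad y'\prec x,\qquad x\preceq x',\qquad x'\prec z\wedge z\prec x.$$
4. $\mathit{Cell}(r,t,x,y)\wedge\mathsf{Next}(t,h)\wedge z\prec x$ holds, where $h$ has label $\mathsf{head}$.
5. $\mathit{Cell}(r,t,x,y)\wedge\mathsf{Next}(t,h)\wedge\mathsf{Next}(h,r')\wedge\mathit{Cell}(r',t',x',y')$ holds, where $h$ has label $\mathsf{head}$, together with one of
$$y'\preceq y,\qquad x'\prec y,\qquad x'=y'.$$
6. $T_a(x,y)$ holds with $a\neq\#$, and either $x$ has label $\mathsf{start}$ or $\mathit{Succ}(x,y)$ holds.
7. $\mathit{Succ}(x,x')\wedge\mathit{Succ}(y,y')\wedge T_a(x,y)\wedge T_b(x',y)\wedge T_c(x',y')$ holds, where $f(a,b)$ is defined and differs from $c$.

We prove that $U_u$ has an extension as in the statement iff the machine halts from $u$.

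*(If direction)* Append successor rows to $U_u$ until $\mathsf{halt}$ appears. In the resulting triangular word, $\prec$ consists of the pairs $(h_i,h_j)$ with $i<j$, and $\mathit{Succ}$ of the pairs $(h_{j-1},h_j)$.

Patterns 1 and 2 fail by construction. In pattern 3 we have $y'=y$, and $x'$ is the predecessor of $x$. In pattern 4 we have $x=h_0$. In pattern 5 we have $x'=y$, and $y'$ is the successor of $y$. Hence these patterns fail too. Patterns 6 and 7 fail by the choice of tiles, since $f(\#,\#)$ is undefined.

*(Only if direction)* Take an extension as in the statement and cut it after its first $\mathsf{halt}$. It still falsifies $\mathit{Err}$. We show by induction that it is triangular.

Suppose that a prefix containing $U_u$ is triangular and ends with cell $(i,j)$. Then
$$h_a\prec h_b\ \text{ for }a<b<j,\qquad\qquad h_a\prec h_j\ \text{ for }i\le a<j.$$
If the word continues, then by pattern 1 it continues with a cell, or with a head followed by a cell. Let $x'$ and $y'$ be the targets of the pointers of that cell.

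In the first case, pointers go backwards, so pattern 2 gives $x',y'\in\{h_0,\dots,h_j\}$. Apply pattern 3 with $x=h_i$ and $y=h_j$.

- The condition $y'\prec y$ excludes $y'\in\{h_i,\dots,h_{j-1}\}$, and $y'\prec x$ excludes $y'\in\{h_0,\dots,h_{i-1}\}$. Thus $y'=h_j$.
- The condition $x\preceq x'$ excludes $x'\in\{h_i,\dots,h_j\}$, and the last condition excludes $x'\in\{h_0,\dots,h_{i-2}\}$. Thus $i\ge1$ and $x'=h_{i-1}$.

The next cell is therefore $(i-1,j)$.

In the second case, pattern 4 gives $i=0$. Call the new head $h_{j+1}$, so that $x',y'\in\{h_0,\dots,h_{j+1}\}$. The first condition of pattern 5 leaves only $y'=h_{j+1}$, and the other two leave only $x'=h_j$. The next cell is therefore $(j,j+1)$.

The word is thus triangular. By patterns 6 and 7, the tiles after $U_u$ agree with the iterated successors of $\#u\#$. One of them is $\mathsf{halt}$, so the machine halts. ∎

We now generate pointer words with TGDs. A new position is proposed by its predecessor, but is accepted only if an already accepted position independently chooses the same witness.

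**Theorem 6.** *There are a setting $\mathcal S$ and a constant-free Boolean BCCQ $Q$ such that $\mathsf{SCERT}(\mathcal S,Q)$ is undecidable, where $\Sigma_{st}$ only copies relations, and $\Sigma_t$ consists of one intersection and of IDs over relations of arity at most three.*

*Proof.* The TGDs of $\Sigma_{st}$ copy source relations to $\mathsf{Next}$, $\mathsf{Pos}$, $\mathsf C$ and the relations $\mathsf{Ptr}_a$. The set $\Sigma_t$ contains the intersection $\mathsf A(x),\mathsf B(x)\to\mathsf C(x)$, the IDs
$$\begin{array}{ll}
\mathsf C(x)\to\exists y\,\mathsf{New}(x,y), & \mathsf C(x)\to\mathsf{Pos}(x),\\
\mathsf{New}(x,y)\to\mathsf A(y), & \mathsf{New}(x,y)\to\mathsf{Next}(x,y),
\end{array}\tag{1}$$
and, for every label $a$, the IDs
$$\begin{array}{ll}
\mathsf{Pos}(x)\to\exists y\,\mathsf{First}_a(x,y), & \mathsf{First}_a(x,y)\to\mathsf{Offer}_a(x,y),\\
\mathsf{Offer}_a(x,y)\to\exists z\,\mathsf{More}_a(x,y,z), & \mathsf{More}_a(x,y,z)\to\mathsf{Offer}_a(x,z),\\
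\mathsf{Offer}_a(x,y)\to\mathsf B(y), & \mathsf{Offer}_a(x,y)\to\mathsf{Ptr}_a(y,x).
\end{array}$$
Let $\mathit{Halt}=\exists x,y\,\mathsf{Ptr}_{\mathsf{halt}}(x,y)$ and
$$Q=\mathit{Err}^{\mathsf{Pos}}\vee\neg\mathit{Halt}^{\mathsf{Pos}},$$
where the superscript means that $\mathsf{Pos}(x)$ is added for every variable $x$.

Given a pointer word $U_0$ with positions $0,\dots,m$, the source instance supplies the facts of $U_0$, the facts $\mathsf{Pos}(0),\dots,\mathsf{Pos}(m)$, and $\mathsf C(m)$. We prove that some supported solution falsifies $Q$ iff $U_0$ has an extension as in Lemma 5.

*(If direction)* Let $U$ be such an extension, with positions $0,\dots,n$, and take two further constants $n+1$ and $d$. Choose $\mathsf{New}(i,i+1)$ for $m\le i\le n$.

For each position $b$ and label $a$, form the list consisting of $d$ followed by all positions $p>m$ with $\mathsf{Ptr}_a(p,b)\in U$. Choose $\mathsf{First}_a(b,d)$, and let the witnesses for $\mathsf{More}_a(b,\cdot,\cdot)$ cycle through this list.

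Since pointers go backwards, induction on $i$ shows that $\mathsf C(i)$ is derived for $m\le i\le n$. Neither $\mathsf B(n+1)$ nor $\mathsf A(d)$ is derived. We obtain a supported solution in which $\mathsf{Pos}$ is $\{0,\dots,n\}$, and the $\mathsf{Next}$ and $\mathsf{Ptr}$ facts on this set are exactly those of $U$. It falsifies $Q$.

*(Only if direction)* Let $J=J_\gamma$ falsify $Q$, and fix a run for it. Put $p_i=i$ for $i\le m$. For $i\ge m$, let $p_{i+1}$ be the witness that $\gamma$ chooses for $\mathsf{New}(p_i,\cdot)$. The run has the following property.

> (†) Whenever a target step produces a new fact $\mathsf C(c)$, the facts $\mathsf A(c)$ and $\mathsf{Pos}(b)$ have already been produced, for some $b$ and $a$ such that $\mathsf{Ptr}_a(c,b)$ holds in $J$.

Suppose that the $\mathsf C$-facts produced so far are $\mathsf C(p_m),\dots,\mathsf C(p_i)$. Each trigger has only one witness, so the $\mathsf A$-facts are among $\mathsf A(p_{m+1}),\dots,\mathsf A(p_{i+1})$. The $\mathsf{Pos}$-facts are among $\mathsf{Pos}(p_0),\dots,\mathsf{Pos}(p_i)$. By (†), the next new $\mathsf C$-fact, if there is one, is $\mathsf C(p_{i+1})$, and $\mathsf{Ptr}_a(p_{i+1},p_j)$ holds for some $a$ and some $j\le i$. Give position $i+1$ the label $a$ and the pointer $j$.

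This defines a pointer word $U$ extending $U_0$. The map $i\mapsto p_i$ sends the facts of $U$ to facts that hold in $J$, and its image is the whole relation $\mathsf{Pos}$. Since $J\not\models\mathit{Err}^{\mathsf{Pos}}$, we have $U\not\models\mathit{Err}$. Some $p_i$ has label $\mathsf{halt}$ in $J$. Two different labels on $p_i$ would satisfy $\mathit{Err}^{\mathsf{Pos}}$, so $i$ has label $\mathsf{halt}$ in $U$. ∎

## 5 Dealing with Arbitrary Bodies

We now show that any body that is not quasi-atomic can replace the intersection, and that the classical chase can be made to terminate.

We recall joint acyclicity, an extension of weak acyclicity that guarantees chase termination (Krötzsch and Rudolph 2011). For an existential variable $z$, let $\Omega_z$ be the least set of relation positions that contains the positions of $z$ and satisfies the following rule: if all body positions of a frontier variable belong to $\Omega_z$, then so do its head positions. Draw an edge from $z$ to $z'$ if the TGD of $z'$ has a frontier variable whose body positions all belong to $\Omega_z$. A set of TGDs is *jointly acyclic* if this graph has no cycle.

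**Definition 3 (Switch).** The *switch* $R(\mathbf x)\leadsto R'(\mathbf x)$ is the pair of linear TGDs
$$R(\mathbf x)\to\exists\mathbf z\,\mathsf{Sw}(\mathbf x,\mathbf z),\qquad \mathsf{Sw}(\mathbf x,\mathbf x)\to R'(\mathbf x),$$
where $|\mathbf z|=|\mathbf x|\ge1$ and $\mathsf{Sw}$ is used nowhere else.

An ex-choice can *close* the switch on any desired set of tuples. Exactly those tuples are then passed from $R$ to $R'$.

**Theorem 7.** *Let $q(\mathbf y)$ be a CQ that is not quasi-atomic. There are a setting $\mathcal S$ and a Boolean BCCQ $Q$ such that $\mathsf{SCERT}(\mathcal S,Q)$ is undecidable, where $\Sigma_{st}$ only copies relations, and $\Sigma_t$ is jointly acyclic and consists of linear TGDs and one full TGD with body $q$.*

*Proof.* Equivalent bodies enable the same triggers, so we may assume that $q$ is minimal. Then every endomorphism of $q$ fixing $\mathbf y$ and the constants is an automorphism (Chandra and Merlin 1977).

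Let $R_1(\mathbf u_1),\dots,R_\ell(\mathbf u_\ell)$ be the atoms of $q$; their relations need not be distinct. Call an atom, and its variables, *attached* if it is connected to a variable of $\mathbf y$ through shared variables. Let the attached atoms be the first $k$. The others form a Boolean CQ, so $k\ge2$. We may assume that the first variable $y_1$ of $\mathbf y$ occurs in $\mathbf u_1$. Let $\mathbf v$ list the variables of $q$ other than $y_1$, and let $\mathbf w$ be the non-empty list of variables of $\mathbf u_2$.

*The setting.* Keep $\Sigma_{st}$ and the IDs (1), with their relations distinct from those of $q$. Add the following TGDs, for all labels $a$:
$$\begin{array}{ll}
\mathsf A(y_1)\to\exists\mathbf v\,\mathsf{Copy}(y_1,\mathbf v), & \mathsf{Copy}(y_1,\mathbf v)\to\mathsf P_i(\mathbf u_i)\quad(i\ne2),\\
\mathsf{Pos}(x)\to\exists\mathbf w\,\mathsf{First}_a(x,\mathbf w), & \mathsf{First}_a(x,\mathbf w)\to\mathsf{Offer}_a(x,\mathbf w),\\
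\mathsf{Offer}_a(x,\mathbf w)\leadsto\mathsf{Again}_a(x,\mathbf w), & \mathsf{Again}_a(x,\mathbf w)\to\exists\mathbf w'\,\mathsf{More}_a(x,\mathbf w,\mathbf w'),\\
\mathsf{More}_a(x,\mathbf w,\mathbf w')\to\mathsf{Offer}_a(x,\mathbf w'), & \mathsf{Offer}_a(x,\mathbf w)\to\mathsf P_2(\mathbf u_2),\\
\mathsf P_i(\mathbf z)\to R_i(\mathbf z)\quad(1\le i\le\ell), & q(\mathbf y)\to\mathsf{Ans}(\mathbf y),\\
\mathsf{Ans}(\mathbf y)\leadsto\mathsf{On}(\mathbf y), & \mathsf{On}(\mathbf y)\to\mathsf C(y_1).
\end{array}$$
A proposed position thus supplies all atoms of $q$ but the second, which must come from an offer.

No set $\Omega_z$ contains both body positions of a variable in the second TGD of a switch. Indeed, a position in the second half of $\mathsf{Sw}$ belongs only to the set $\Omega_z$ of its own existential variable, and that set is a singleton. So these TGDs contribute nothing to any $\Omega_z$. Without them, the TGDs are non-recursive. Hence $\Sigma_t$ is jointly acyclic.

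*The query.* For each map $\pi:\{1,\dots,k\}\to\{1,\dots,\ell\}$ with $R_{\pi(i)}=R_i$ for all $i$, let
$$q_\pi=\mathsf{On}(\mathbf y)\wedge\bigwedge_{i\le k}\mathsf P_{\pi(i)}(\mathbf u_i).$$
Call $\pi$ *proper* if some substitution $\theta$ on the attached variables fixes $\mathbf y$ and satisfies $\theta(\mathbf u_i)=\mathbf u_{\pi(i)}$ for all $i\le k$. Extended by the identity, such a $\theta$ is an endomorphism of $q$ and therefore an automorphism. So $\theta$ permutes the attached variables, and $\pi$ permutes $\{1,\dots,k\}$.

Let $\mathit{Bad}$ be the union of the existential closures of $q_\pi$ over all improper $\pi$. Define
$$\mathit{Ptr}'_a(y_1,x)=\mathsf{Ptr}_a(y_1,x)\vee\exists\mathbf v\,\big(q_{\mathrm{id}}\wedge\mathsf{Offer}_a(x,\mathbf w)\big).$$
Let $Q$ be the disjunction of $\mathit{Bad}$ with the query of Theorem 6, in which each $\mathsf{Ptr}_a$ is replaced by $\mathit{Ptr}'_a$. We use the same reduction as before, and show that some supported solution falsifies $Q$ iff $U_0$ has an extension as in Lemma 5.

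*(Only if direction)* Let $J$ falsify $Q$. It suffices to prove (†) for $\mathit{Ptr}'_a$, as the rest of the earlier argument is unchanged.

A new fact $\mathsf C(c)$ comes from a fact $\mathsf{On}(\mathbf t)$ whose first component is $c$. This in turn comes from an earlier match $g$ of $q$ with $g(\mathbf y)=\mathbf t$. For each $i\le k$, the fact $R_i(g(\mathbf u_i))$ was produced from some fact $\mathsf P_{\pi(i)}(g(\mathbf u_i))$. Since $J\not\models\mathit{Bad}$, the map $\pi$ is proper, say via $\theta$.

Put $g'=g\circ\theta^{-1}$. Then $g'(\mathbf y)=\mathbf t$, and all facts $\mathsf P_i(g'(\mathbf u_i))$ with $i\le k$ were produced before $\mathsf C(c)$. The fact for $i=1$ descends from $\mathsf A(c)$, because $y_1$ occurs in $\mathbf u_1$. The fact for $i=2$ comes from some $\mathsf{Offer}_a(b,g'(\mathbf w))$, which descends from $\mathsf{Pos}(b)$. Thus $\mathit{Ptr}'_a(c,b)$ holds, as required.

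*(If direction)* Let $U$ be an extension as in Lemma 5, with positions $0,\dots,n$. For $m<p\le n+1$, let $g_p$ send $y_1$ to $p$ and $\mathbf v$ to distinct fresh constants. Let $g_*$ send all variables to distinct fresh constants. We choose these constants, and the positions, so that the resulting copies of $q$ share only the constants of $q$. Make the following choices.

- Choose $\mathsf{New}(p-1,p)$ and $\mathsf{Copy}(p,g_p(\mathbf v))$ for $m<p\le n+1$.
- For each position $b$ and label $a$, let $\mathsf{Offer}_a(b,\cdot)$ enumerate $g_*(\mathbf w)$ and then the tuples $g_p(\mathbf w)$ with $p>m$ and $\mathsf{Ptr}_a(p,b)\in U$. Close its switch on all entries but the last.
- Close the switch from $\mathsf{Ans}$ to $\mathsf{On}$ exactly on the tuples $g_p(\mathbf y)$ with $m<p\le n$.

By induction, $\mathsf C(p)$ is derived for $m\le p\le n$, and the last switch permits no other $\mathsf C$-fact. We obtain a finite set $J_\gamma$ in which $\mathsf{Pos}$ is $\{0,\dots,n\}$. Each of its $\mathsf P_i$-facts is the copy of $\mathsf P_i(\mathbf u_i)$ under some $g_p$ or under $g_*$.

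Suppose that $g$ is a match of some $q_\pi$ in this solution. Then $g(\mathbf y)=g_p(\mathbf y)$ for some $m<p\le n$. Composing $g$ with the projection of all copies back onto $q$ shows that $\pi$ is proper. Hence $\mathit{Bad}$ is false.

If $\pi=\mathrm{id}$, then $g$ sends each attached variable to a copy of itself, and variables sharing an atom go to the same copy. Every attached variable is connected to $\mathbf y$, so $g(\mathbf w)=g_p(\mathbf w)$. Consequently, $\mathit{Ptr}'_a$ defines exactly the pointers of $U$ with label $a$. The relation $\mathsf{Next}$ restricted to $\mathsf{Pos}$ also agrees with $U$, so $Q$ is false. ∎

Theorems 4 and 7 give our main result.

**Corollary 1 (Dichotomy).** *Let $\mathcal B$ be a class of CQs containing all single-atom CQs. Consider the TGD-only settings whose target TGDs have their bodies in $\mathcal B$.*

1. *If every CQ in $\mathcal B$ is quasi-atomic, then $\mathsf{SCERT}(\mathcal S,Q)$ is in PTIME for every such setting $\mathcal S$ and every BCCQ $Q$.*
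2. *Otherwise, $\mathsf{SCERT}(\mathcal S,Q)$ is undecidable for some BCCQ $Q$ and some such setting $\mathcal S$ with only one non-linear TGD.*

The lower bounds also apply to a second closed-world semantics.

**Corollary 2.** *Theorems 6 and 7 remain true if supported solutions are replaced by inclusion-minimal finite solutions.*

*Proof.* Every minimal solution is supported, by Lemma 2 applied to the empty run. In our settings, each existential TGD has a single head atom, whose relation occurs in no other head. Thus every enabled trigger has only one witness in $J_\gamma$. Any solution contained in $J_\gamma$ must use these witnesses, and therefore equals $J_\gamma$. So the two notions coincide for these settings. ∎

## 6 Decidability over Unary and Binary Relations

The only ternary relations in Theorem 6 are the relations $\mathsf{More}_a$, which let a position make unboundedly many offers. Over unary and binary relations, we can instead restrict attention to runs of bounded degree. We analyze these with the backward method for well-quasi-ordered systems (Abdulla et al. 1996).

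**Theorem 8.** *Suppose that all target relations of $\mathcal S$ are unary or binary, and that $\Sigma_t$ consists of IDs and intersections. Then $\mathsf{SCERT}(\mathcal S,Q)$ is decidable for every BCCQ $Q$, even if $\mathcal S$ and $Q$ are part of the input.*

*Proof.* Fix $I$ and $(q^+,q^-)$, and let $q^*$ be a rewriting of $q^-$ under $\Sigma_t$. We try all choices of the following three objects, of which there are finitely many up to renaming fresh constants:

- a set $E$ obtained by applying every enabled source-to-target trigger with some witnesses;
- a set $G$ of facts obtained by instantiating the variables of $q^+$;
- a UCQ $q'$ obtained by keeping one connected component of each disjunct of $q^*$.

An instance falsifies $q^*$ iff it falsifies some such $q'$. Let $\mathcal C$ contain the constants of $E$, $G$ and $q^*$. Let $r\ge1$ bound the number of terms in a disjunct of $q'$.

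*States and moves.* Each existential ID $\rho$ has one frontier variable and one existential variable. Introduce unary *marks* $\mathsf{In}_\rho$ and $\mathsf{Out}_\rho$ for it. To *saturate* a set of facts is to close it under the full target TGDs. Two distinct elements are *neighbors* if they share a fact.

A *state* $(V,X,D)$ consists of finite sets $\mathcal C\subseteq X\subseteq V$ and a saturated set $D$ of facts and marks over $V$, with $D\not\models q'$. The elements of $X$ are *open*. We require each element to have at most as many neighbors as marks, where adjacency within $\mathcal C$ is not counted. All states thus have degree at most $|\mathcal C|+2|\Sigma_t|$. A state is *final* if $G\subseteq D$.

A *move* $(\rho,x,y)$ uses an existential ID $\rho$ and an open element $x$ such that $(\rho,x)$ is enabled and $x$ lacks the mark $\mathsf{Out}_\rho$. The element $y$ is either open or new, and a new $y$ becomes open. Unless $x,y\in\mathcal C$, the element $y$ must lack the mark $\mathsf{In}_\rho$, and it receives this mark. The move adds $\mathsf{Out}_\rho(x)$ and the head fact, and then saturates. It is allowed only if $q'$ remains false.

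The *type* of an element records its unary facts, its marks, and the positions of binary relations in which it occurs. By the form of the TGDs, we have:

> (‡) Apart from the test on $q'$, the applicability of a move and the resulting types of $x$ and $y$ depend only on $\rho$, their previous types, whether $x=y$, and their membership in $\mathcal C$. No other type changes. The binary facts added are the head fact and its consequences under the full IDs.

*Claim 1. A counterexample exists iff, for some $E$, $G$ and $q'$, the saturation of $E$ with $V=X=\mathcal C$ is a state from which a final state is reachable.*

The source-to-target steps, followed by the moves and their saturations, form a run. If the last state is final, the result satisfies $q^+$ and falsifies $q^*$. It extends to a solution falsifying $q^-$, and Lemma 2 applies.

Conversely, take a run for a counterexample $J$. Choose $E$ from this run, $G\subseteq J$, and $q'$ false in $J$. Replay the existential target steps $(\rho,x,y)$ as moves. Whenever the mark $\mathsf{In}_\rho(y)$ prevents a move, use a new substitute in place of $y$.

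In that situation $y$ has already been a witness for $\rho$, so serving again would add nothing to its type. By induction, the original elements therefore have the same types, marks aside, as in the saturated original run. The facts over $\mathcal C$ are also the same. Sending substitutes to their originals maps all target facts into $J$, so $q'$ stays false. The replay thus reaches a final state, proving Claim 1.

*Comparing states.* The *ball* around a set of elements is the substructure induced by the elements within distance $r$ of it. For states $\sigma=(V,X,D)$ and $\sigma'=(V',X',D')$, write $\sigma\sqsubseteq\sigma'$ if the following two conditions hold.

- The states have the same facts over $\mathcal C$.
- For some $Y$ with $\mathcal C\subseteq Y\subseteq X'$, there is a fact-preserving map $f$ from the ball around $Y$ in $\sigma'$ to $\sigma$ that fixes $\mathcal C$ and restricts to a type-preserving bijection $Y\to X$.

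*Claim 2. If $\sigma\sqsubseteq\sigma'$ and $\sigma$ moves to $\tau$, then $\sigma'$ moves to some $\tau'$ with $\tau\sqsubseteq\tau'$.*

Perform the move on the corresponding elements of $Y$, extending $Y$ and $f$ if an element is new. By (‡), types and facts over $\mathcal C$ still agree, and $f$ still preserves facts. All new facts are over $Y$, so the ball gains no other element. A match of $q'$ would have to use a new fact. Being connected, it would lie in the ball, and $f$ would turn it into a match in $\tau$. Hence the move is allowed, proving Claim 2.

*Claim 3. Every infinite sequence of states contains $\sigma_i\sqsubseteq\sigma_j$ with $i<j$.*

The *kind* of an open element is the isomorphism class of the ball around it, with its center and each element of $\mathcal C$ distinguished. Since degrees are bounded, there are finitely many kinds. Pass to a subsequence along which the number of open elements of each kind is either constant or strictly increasing. Call the former kinds *rare*.

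Let $Z_i$ be the set of open elements of rare kinds in $\sigma_i$. It contains $\mathcal C$ and has constant size. After passing to a further subsequence, the balls around the sets $Z_i$ are isomorphic by maps that respect these sets and fix $\mathcal C$.

Fix $\sigma_i$ in this subsequence and take $j$ large. For each open element of $\sigma_i$ outside $Z_i$, choose an open element of the same kind in $\sigma_j$. As degrees are bounded and these kinds become arbitrarily frequent, we can keep the chosen elements at distance greater than $2r+1$ from each other and from $Z_j$.

Let $Y$ consist of $Z_j$ and the chosen elements. The ball around $Y$ is the disjoint union of the ball around $Z_j$ and the balls around the chosen elements. The union of the corresponding isomorphisms witnesses $\sigma_i\sqsubseteq\sigma_j$, proving Claim 3.

*The algorithm.* Let $W_k$ be the set of states that reach a final state in at most $k$ moves. Membership in $W_k$ is decidable. By Claim 2, $\sigma\in W_k$ and $\sigma\sqsubseteq\sigma'$ imply $\sigma'\in W_k$.

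We have $W_k=W_{k+1}$ for some $k$. Otherwise, choose $\sigma_k\in W_{k+1}\setminus W_k$ for every $k$. Claim 3 gives $i<j$ with $\sigma_j\in W_{i+1}\subseteq W_j$, a contradiction.

The equality $W_k=W_{k+1}$ can also be tested. Suppose that $\sigma\in W_{k+1}\setminus W_k$. Let $Y$ consist of $\mathcal C$ and the at most $2(k+1)$ open elements of $\sigma$ used in a shortest sequence of moves to a final state. Let $\sigma^\circ$ be the ball around $Y$, with $Y$ as its set of open elements. By (‡), the same moves show that $\sigma^\circ\in W_{k+1}$. Since $\sigma^\circ\sqsubseteq\sigma$, we have $\sigma^\circ\notin W_k$. The size of $\sigma^\circ$ is computably bounded, so only finitely many states need to be inspected.

We can therefore find $k$ with $W_k=W_{k+1}$. Then $W_k$ contains every state that reaches a final state, and Claim 1 decides the problem. ∎

## 7 Connections with Earlier Work and Open Problems

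The closest earlier result is Theorem 6 of Calautti et al. (2023), which obtains undecidability from a linear target TGD and a query with universal quantification. Our Theorem 4 shows that no BCCQ can replace that query, while Theorem 7 shows that a BCCQ suffices as soon as any body that is not quasi-atomic is allowed. In particular, their coNP upper bound does not extend from weakly-acyclic to jointly acyclic settings. The relations $\mathsf{More}_a$ use a device from their proof, namely keeping a variable in the frontier to obtain further witnesses.

The tractability of BCCQs over incomplete databases is due to Gheerbrant and Libkin (2015); see also Gheerbrant et al. (2023) for Datalog rewritings. Theorem 4 establishes tractability in the presence of recursive existential dependencies, where supported solutions can be arbitrarily large.

Several related semantics are known to be undecidable. Alviano et al. (2017) treat stable models of guarded and sticky TGDs with negation in rule bodies. Di Stefano et al. (2025) prove that concept satisfiability in minimal models is undecidable for $\mathcal{EL}$, and hence for guarded TGDs. Their query is simpler than ours, but their reduction uses many rules that join unary and binary atoms. Corollary 2 needs a single non-linear rule, whose body can be any CQ that is not quasi-atomic. The idea of continuing a derivation only when two independently chosen witnesses coincide already appears in their Example 5. They also prove ExpSpace-hardness for DL-Lite$_{\mathrm{horn}}$. Theorem 8 covers the positive inclusions of that logic under supported solutions, but does not settle its minimal-model problem.

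Under the classical semantics, undecidability arises from negation inside a CQ (Marcinkowski and Ostropolski-Nalewaja 2026), or from IDs together with a relation required to be a linear order (Amarilli et al. 2018). Neither feature is available here. Lemma 5 builds the order one pair at a time, and uses the part already built to force the next pair.

We leave open the combined complexity in the setting of Theorem 4 and the exact complexity in Theorem 8. It would also be useful to classify rule bodies for the smaller class of negated CQs, since our reductions use both a positive and a negated query.
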